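# ON ACCELERATED OPERATOR SPLITTING FOR IMAGE DENOISING: A NON-CONVERGENCE EXAMPLE AND A TIGHT LIMIT ON ACCELERATION IN THE CONVEX CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Su and Zhang introduced an accelerated operator-splitting (AOS) solver for total scaled-gradient variation (TSGV) denoising, and expected its objective values to converge for small time steps. We show that this fails for their Gaussian denoising algorithm. For each of their edge-preserving scaling functions and each sufficiently large regularization parameter, we construct an image of period four on which the objective values oscillate forever. This happens from the default initialization, for every extrapolation parameter $t\in[0,1)$ and all sufficiently small steps, with an amplitude bounded below independently of the step. When the subproblems are solved exactly, we obtain a sharp convergence range for bounded iterates on weakly convex semialgebraic problems. Finally, we determine how much the extrapolation can gain on the convex Hessian model, where the algorithm is exact. With the best constant parameters, reaching and keeping accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\log(1/\varepsilon))$ iterations in the worst case. With any fixed $t$, it takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$.

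**Keywords.** Image denoising; total scaled-gradient variation; operator splitting; inertial extrapolation; non-convergence; lower complexity bound.

**AMS subject classifications.** 65K10; 68U10; 90C26; 94A08.

## 1. Introduction

Variational denoising estimates a clean image from an observation $f$ by minimizing a regularizer plus a fidelity term. The total variation model [11] keeps edges but produces staircases. High-order alternatives include the Lysaker–Lundervold–Tai (LLT) model [9], the mean curvature model [18] and the Weingarten map model [17]. Wu, Su and Zhang [15] proposed the total scaled-gradient variation (TSGV) model, which for Gaussian noise reads

$$\min_u\ \lambda\int_\Omega\|\nabla(\psi(|\nabla u|)\nabla u)\|_{\rm F}+\frac12\int_\Omega|u-f|^2. \tag{1.1}$$

Their main scaling functions are $\psi(s)=(b+s^k)^{-1/k}$ with $b>0$ and $k\ge1$. The choice $\psi\equiv1$ gives the LLT model.

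Operator splitting of Lie type is a popular solver for such models [5, 8]. In [15], it was combined with extrapolation between fractional steps and with a reweighting approximation of one subproblem. The resulting method, AOS-TSGV, is fast in experiments. Its convergence was left open, but [15, Remark 4.1] expects the objective values to converge once the time steps are small. The later papers [12, 13] note the continuing lack of a convergence theory for splitting on nonconvex models of this kind, and design different algorithms.

Several related facts are known. For convex problems, alternating two proximal maps without extrapolation solves a penalized problem [2]. Smoothing, primal-dual and penalty methods with suitable momentum have accelerated rates [4, 10, 14]. Those methods use different updates, so their analyses do not cover the scheme of [15]. The heavy-ball method can cycle when its step and momentum are tuned aggressively [7]. The oscillation found here is of another kind, since it survives both vanishing steps and zero momentum.

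In this paper, we ask which guarantees the AOS solver can and cannot have. Our contributions are the following.

- We disprove the expected convergence of the objective values of [15, Algorithm 1] (Theorem 3.1). One example has $\psi(s)=1/(0.1+s)$, $\lambda=0.01$, and rows repeating the gray values $0.23,\,0.35,\,0.77,\,0.65$. Examples exist for every $\psi$ in the family above when $\lambda$ is large enough. For $k=1$, any $\lambda>b^2/2$ suffices.
- We show that the scheme with exact subproblems converges for small steps when $k=2$. For general weakly convex semialgebraic problems and bounded iterates, our parameter range is sharp (Theorem 4.1).
- For $\psi\equiv1$ and constant parameters, we prove that accuracy $\varepsilon$ can require order $\max\{\varepsilon^{-1/2},(1-t)/\varepsilon\}\log(1/\varepsilon)$ iterations. We prove a matching upper bound for $1-t\ge\sqrt\varepsilon$ (Theorems 5.1 and 5.2).

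Section 2 recalls the solver, and Section 3 constructs the example. Section 4 treats exact subproblems, and Section 5 proves the complexity bounds. Conclusions are drawn in Section 6.

## 2. The discrete model and the accelerated operator-splitting solver

We use the discretization of [15, Section 4.3] on a periodic $M\times N$ grid with unit spacing. The gradient $\nabla$ consists of forward differences. The Hessian $\nabla^2$ has diagonal entries $\partial_x^-\partial_x^+$, $\partial_y^-\partial_y^+$ and off-diagonal entries $\partial_x^+\partial_y^+$. On the Euclidean space $X$ of triples $(u,\mathbf p,\mathbf H)$, let

$$F(u,\mathbf p,\mathbf H)=\frac12\|u-f\|^2+\lambda\sum_{\rm pixels}\big\|\mathbf p(\nabla\psi(|\mathbf p|))^\top+\psi(|\mathbf p|)\mathbf H\big\|_{\rm F}. \tag{2.1}$$

The objective [15, (4.1)] is $E(u)=F(u,\nabla u,\nabla^2u)$. Since the product rule is inexact on a grid, we also consider the direct discretization of (1.1),

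$$\widetilde E(u)=\frac12\|u-f\|^2+\lambda\sum_{\rm pixels}\|\nabla(\psi(|\nabla u|)\nabla u)\|_{\rm F}.$$

The proximal parameters $\gamma_1,\gamma_2,\gamma_3>0$ are inverse time steps. They define the norm

$$\|(u,\mathbf p,\mathbf H)\|_\gamma^2=\gamma_1\|u\|^2+\gamma_2\|\mathbf p\|^2+\gamma_3\|\mathbf H\|^2.$$

Let $P$ be the orthogonal projection in this norm onto $\Gamma=\{(u,\nabla u,\nabla^2u)\}$, and let $Q=I-P$. Write $x_n=(u^n,\mathbf p^n,\mathbf H^n)\in\Gamma$ for the iterates and $y_n=(u^{n+1/2},\mathbf p^{n+1/2},\mathbf H^{n+1/2})$ for the fractional iterates.

Fix $t\in[0,1)$ and set $y_{-1}=x_0$. An iteration forms $\bar x_n$, computes $y_n$ from it, and then projects:

$$\bar x_n=x_n+t(x_n-y_{n-1}),\qquad x_{n+1}=P\big(y_n+t(y_n-x_n)\big). \tag{2.2}$$

The *exact scheme* [15, (4.6)–(4.9)] takes

$$y_n\in\arg\min_y\Big\{F(y)+\frac12\|y-\bar x_n\|_\gamma^2\Big\}. \tag{2.3}$$

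*AOS-TSGV* [15, Algorithm 1] replaces (2.3) by closed formulas. Let $S(z;c)=\max\{0,1-c/|z|\}z$, with $S(0;c)=0$, and write $\bar x_n=(\bar u,\bar{\mathbf p},\bar{\mathbf H})$. Then

$$\begin{aligned}
u^{n+1/2}&=(f+\gamma_1\bar u)/(1+\gamma_1),\\
\mathbf p^{n+1/2}&=S\big(\bar{\mathbf p};\lambda|\nabla\psi(|\mathbf p^n|)|/\gamma_2\big),\\
\mathbf H^{n+1/2}&=\big[S(\mathbf B+a\bar{\mathbf H};\lambda a^2/\gamma_3)-\mathbf B\big]/a,
\end{aligned} \tag{2.4}$$

where $a=\psi(|\mathbf p^{n+1/2}|)$ and $\mathbf B=\mathbf p^{n+1/2}(\nabla a)^\top$. For $\psi\equiv1$, (2.3) and (2.4) coincide. The default initialization is $u^0=(I-\Delta)^{-1}f$.

The next lemma applies to both versions. Its auxiliary sequence is modeled on one used for the heavy-ball method [6].

**Lemma 2.1.** *Let $d_n=\bar x_n-y_n$, $r_n=x_n-y_{n-1}$, $\hat x_n=x_n+\frac t{1-t}Pr_n$ and $x_{-1}=x_0$. Then*

$$Pr_{n+1}=t^2Pr_n-tPd_n,\qquad Qr_{n+1}=-tQr_n+Qd_n, \tag{2.5}$$

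$$\hat x_{n+1}=\hat x_n-\frac{Pd_n}{1-t},\qquad x_{n+1}-x_n=t^2(x_n-x_{n-1})-(1+t)Pd_n. \tag{2.6}$$

*Proof.* We have $y_n-x_n=tr_n-d_n$. Hence $x_{n+1}-x_n=(1+t)P(tr_n-d_n)$ and $r_{n+1}=(tP-Q)(tr_n-d_n)$. This gives (2.5) and $(1+t)Pr_n=t(x_n-x_{n-1})$. Substitution gives (2.6). ∎

## 3. Non-convergence of AOS-TSGV for small time steps

In this section, $\psi$ satisfies the following assumptions.

- **Assumption B1:** $\psi:[0,\infty)\to(0,\infty)$ is nonincreasing and $C^1$, and $s\psi(s)$ is increasing.
- **Assumption B2:** $-\psi'(s)/s^{k-1}\to c_\psi>0$ as $s\to0^+$, for some $k\ge1$.

B1 follows from Assumptions A1–A2 of [15]. B2 holds for $(b+s^k)^{-1/k}$. It also holds, with $k=2$, for the other example $1/(e^{-s}+s)$ given there.

### 3.1. Reduction to a planar system

Let $N$ be a multiple of four, and let $\mathscr S$ be the space of images with $u_{i,j}=u_j$ and $u_{j+2}=-u_j$. Adding a constant to $f$ and $u^0$ only adds it to the image iterates, so the analysis also covers images in $\mathscr S$ shifted by a constant.

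Suppose $f,u^0\in\mathscr S$. All steps of the algorithm keep $u$, $p^1$ and $H^{11}$ in $\mathscr S$ and keep the other components zero. We drop the superscripts. The forward difference $D$ along a row satisfies $D^\top D=DD^\top=2I$ on $\mathscr S$, and the second difference is $-2I$. The image component of $P(u,p,H)$ is therefore

$$\frac{\gamma_1u+\gamma_2D^\top p-2\gamma_3H}{m},\qquad m=\gamma_1+2\gamma_2+4\gamma_3. \tag{3.1}$$

In particular, $P$ is bounded on these triples in the unweighted norm, uniformly in the $\gamma_i$.

We use $\xi=(\xi_0,\xi_1)=((Du)_0,(Du)_1)$ as coordinates for $u\in\mathscr S$ and for the corresponding point of $\Gamma$. Let $g$ be the coordinates of $f$. The default initialization has coordinates $g/3$.

Put $a_j=\psi(|\xi_j|)$. On $\Gamma$ we have $H_0=\xi_0+\xi_1$ and $H_1=\xi_1-\xi_0$. The quantities inside the Frobenius norm in (2.1), at pixels $0$ and $1$, are thus

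$$T_0=\xi_1a_0+\xi_0a_1,\qquad T_1=\xi_1a_0-\xi_0a_1. \tag{3.2}$$

Since $s/\psi(|s|)$ is odd and strictly increasing, $T_j$ has the sign of $H_j$.

Define

$$\ell_1=(1,0),\quad\ell_2=(0,1),\quad\ell_3=(1,1),\quad\ell_4=(-1,1),$$

$$c_1=c_2=|a_0-a_1|,\qquad c_3=a_0,\qquad c_4=a_1.$$

With ${\rm Sgn}$ denoting the subdifferential of $|\cdot|$, set

$$\mathcal G(\xi)=g-\xi-2\lambda\sum_{i=1}^4c_i(\xi)\,{\rm Sgn}(\ell_i\cdot\xi)\,\ell_i. \tag{3.3}$$

This map is locally bounded, with compact convex values and closed graph. We compare the algorithm with $\dot\xi\in\mathcal G(\xi)$, following the general method of [3].

**Lemma 3.1.** *Fix $\psi$, $\lambda$ and $f,u^0\in\mathscr S$. Let*

$$\eta=\frac1{(1-t)^2\min_i\gamma_i},\qquad \tau=\frac1{(1-t)m}\le\eta,$$

*and let $\hat\xi^n$ be the coordinates of $\hat x_n$. There is a constant $C$ such that, for all sufficiently small $\eta$ and all $n$,*

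$$\|x_n-\hat x_n\|+\|y_n-\hat x_n\|\le C\eta,\qquad \hat\xi^{n+1}=\hat\xi^n+\tau v_n,\qquad|\hat\xi^n|+|v_n|\le C.$$

*Along any sequence of runs and indices with $\eta\to0$ and $\hat\xi^n\to\xi$, we have ${\rm dist}(v_n,\mathcal G(\xi))\to0$.*

*Proof.* By (2.4), $d_n=(G^1/\gamma_1,G^2/\gamma_2,G^3/\gamma_3)$, where $G^1=u^{n+1/2}-f$ and, at each pixel,

$$G^2\in\lambda|D\psi(|p^n|)|\,{\rm Sgn}(p^{n+1/2}),\qquad G^3\in\lambda a\,{\rm Sgn}(B+aH^{n+1/2}).$$

Both $G^2$ and $G^3$ are bounded pointwise by $\lambda\psi(0)$. By (2.6) and (3.1), $v_n$ consists of the entries at pixels $0,1$ of

$$Df-Du^{n+1/2}-2(G^2-DG^3). \tag{3.4}$$

Let $\mu_n$ be the largest norm of $(G^1,G^2,G^3)$ up to step $n$. Summing (2.5) from $r_0=0$ gives $\|r_n\|\le C(1-t)\eta\mu_n$. Therefore

$$\|x_n-\hat x_n\|+\|y_n-\hat x_n\|\le C\eta\mu_n.$$

Put $R_n=\max_{j\le n}|\hat\xi^j|$. Then $\mu_n\le C(1+R_n+\eta\mu_n)$, so $\mu_n\le C(1+R_n)$ for small $\eta$. Now (3.4) yields

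$$|\hat\xi^{n+1}|\le(1-\tau)|\hat\xi^n|+\tau\big(C+C\eta R_n\big).$$

If $C\eta\le1/2$, induction gives $R_n\le\max\{|\hat\xi^0|,2C\}$. All the bounds follow.

For the last assertion, $x_n$ and $y_n$ both tend to the point of $\Gamma$ with coordinates $\xi$. The graph of ${\rm Sgn}$ is closed, and

$$\big((-DG^3)_0,(-DG^3)_1\big)=G_0^3\ell_3+G_1^3\ell_4.$$

Thus (3.2) and (3.4) show that every cluster point of $v_n$ belongs to $\mathcal G(\xi)$. ∎

### 3.2. An image whose only equilibrium is repelling

Define

$$A(s)=-4\lambda\psi'(s),\qquad Y(s)=g_1-4\lambda\psi(s),\qquad h(s)=s-g_0+4\lambda\big(\psi(s)-\psi(Y(s))\big).$$

Wherever $Y(s)\ge0$, we have

$$Y'(s)=A(s),\qquad h'(s)=1-A(s)+A(s)A(Y(s)). \tag{3.5}$$

We need an image with the following two properties.

- **(C1)** We have $g_0>0$, and $Y(s)>s$ and $h'(s)>0$ on $[0,g_0]$.
- **(C2)** The function $h$ has a zero $s_*\in(0,g_0]$ with $A(s_*)>2$, and $\xi^*:=(s_*,Y(s_*))\ne g/3$.

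**Lemma 3.2.** *Such an image exists for every $\lambda>1/(2c_\psi)$ if $k=1$, and for every sufficiently large $\lambda$ if $k>1$. For $\psi(s)=1/(0.1+s)$ and $\lambda=0.01$, one may take $g=(0.12,0.42)$.*

*Proof.* If $k=1$, fix $\lambda$ and let $\sigma\to0^+$. If $k>1$, let $\lambda\to\infty$ and define $\sigma$ by $4\lambda c_\psi\sigma^{k-1}=3$. In both cases,

$$A(\sigma z)\to A_0z^{k-1}\quad\text{locally uniformly on }[0,\infty),\qquad A_0>2. \tag{3.6}$$

Set $g_1=4\lambda\psi(0)+\sigma$, so that $Y(s)=\sigma+\int_0^sA$. Then set $g_0=\sigma+\int_\sigma^{Y(\sigma)}A$, so that $h(\sigma)=0$.

By (3.6), the numbers $Y(\sigma)$, $g_0$ and $Y(g_0)$ lie in $[\sigma,C\sigma]$ for a fixed $C$, and eventually $A>2$ on this interval. Hence $h'\ge1$ on $[0,g_0]$. The inequality $Y(s)>s$ is clear on $[0,\sigma]$, and it persists up to $g_0$ because $Y'>2$ on $[\sigma,g_0]$. Finally, $Y(\sigma)\to0$ while $g_1$ stays away from zero, so $\xi^*\ne g/3$.

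In the explicit case, $Y(s)=0.42-0.04/(0.1+s)$ is concave, with $Y(0)>0$ and $Y(0.12)>0.12$. Thus $Y(s)>s$ on $[0,0.12]$. With $w=1/(13s+0.3)$, we compute

$$A(s)A(Y(s))=w^2,\qquad A(s)=\frac{6.76\,w^2}{(1+w)^2}\le1.69\,w<1+w^2.$$

So $h'>0$. Moreover, $h(0)=-4/75$ and $h(0.025)=0.025$. It follows that $0<s_*<0.025<g_0/3$ and $A(s_*)>A(0.025)=2.56$. ∎

Let

$$K=\{\xi:0\le\xi_0\le\xi_1\}=\{\xi:\ell_i\cdot\xi\ge0\text{ for all }i\}.$$

Under (C1), $g\in K$ because $g_1>Y(g_0)>g_0$. Taking all signs in (3.3) equal to $1$ gives, on $K$, the field

$$V(\xi)=\Big(g_0-\xi_0-4\lambda\big(\psi(\xi_0)-\psi(\xi_1)\big),\ Y(\xi_0)-\xi_1\Big).$$

In the interior of $K$ we have $\mathcal G=\{V\}$. The point $\xi^*$ is an interior zero of $V$, with Jacobian

$$\begin{pmatrix}A(s_*)-1&-A(Y(s_*))\\A(s_*)&-1\end{pmatrix}. \tag{3.7}$$

The trace is $A(s_*)-2>0$ and the determinant is $h'(s_*)>0$. Both eigenvalues therefore have positive real part.

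By (3.2) and B1, the two objectives on $K$ are given by

$$\frac{4E}{MN}=\frac12|\xi-g|^2+4\lambda\xi_1\psi(\xi_0),\qquad \frac{4\widetilde E}{MN}=\frac12|\xi-g|^2+4\lambda\xi_1\psi(\xi_1). \tag{3.8}$$

**Lemma 3.3.** *Assume (C1)–(C2). Let $\xi:\mathbb R\to\mathbb R^2$ be a bounded Lipschitz solution of $\dot\xi\in\mathcal G(\xi)$. If $E$ or $\widetilde E$ is constant along $\xi(\vartheta)$ for $\vartheta\ge0$, then $\xi(\vartheta)\to\xi^*$ as $\vartheta\to\infty$.*

*Proof.* Write an element of $\mathcal G(\xi)$ as $g-\xi-2\lambda q$, with $q=\sum c_is_i\ell_i$ and $s_i\in{\rm Sgn}(\ell_i\cdot\xi)$.

*Step 1: every bounded solution on $\mathbb R$ lies in $K_0=K\cap\{\xi_0\le g_0\}$.* Let $\nu$ be $\xi$ minus its Euclidean projection onto $K$. We claim that $\nu\cdot q\ge0$. Outside $K$ there are three cases.

1. If $\xi_0<0\le\xi_1$, then $\nu=(\xi_0,0)$ and $q_0=-|a_0-a_1|+a_0s_3-a_1\le0$.
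2. If $\xi_0>\xi_1\ge-\xi_0$, then $\nu$ is a positive multiple of $(1,-1)$ and $q_0-q_1=|a_0-a_1|(1-s_2)+2a_1\ge0$.
3. Otherwise $\nu=\xi$, and $\nu\cdot q=\sum c_i|\ell_i\cdot\xi|\ge0$.

Since $\nu\cdot g\le0$ and $\nu\cdot\xi=|\nu|^2$, we obtain $\frac{d}{d\vartheta}|\nu|^2\le-2|\nu|^2$ almost everywhere. Boundedness as $\vartheta\to-\infty$ forces $\nu\equiv0$.

On $K\cap\{\xi_0>0\}$ we have $q_0=2a_0-(1+s_4)a_1\ge0$, so $\dot\xi_0\le g_0-\xi_0$. The same boundedness argument gives $\xi_0\le g_0$.

*Step 2: solutions in $K$ are unique forward in time.* For $\xi,\xi'\in K$ and $v\in\mathcal G(\xi)$,

$$(v-V(\xi))\cdot(\xi'-\xi)=2\lambda\sum_ic_i(1-s_i)\,\ell_i\cdot(\xi'-\xi)\ge0, \tag{3.9}$$

because $s_i<1$ requires $\ell_i\cdot\xi=0$. Two solutions in $K$ therefore satisfy

$$(\dot\xi-\dot\xi')\cdot(\xi-\xi')\le(V(\xi)-V(\xi'))\cdot(\xi-\xi').$$

As $V$ is locally Lipschitz, Gronwall's inequality applies.

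*Step 3: the only equilibrium is $\xi^*$.* Suppose $0\in\mathcal G(\xi)$. Step 1 gives $\xi\in K_0$, and (3.9) gives $V(\xi)\cdot(\xi'-\xi)\le0$ for all $\xi'\in K$.

Increasing the second coordinate shows that $\xi_1\ge Y(\xi_0)>\xi_0$. We may thus also decrease it, and so $\xi_1=Y(\xi_0)$. Increasing the first coordinate now gives $h(\xi_0)\ge0$, whence $\xi_0\ge s_*>0$. So $\xi$ is interior, $h(\xi_0)=0$, and $\xi=\xi^*$.

*Step 4: a solution with constant objective converges.* By (3.8), both objectives are strictly decreasing in $\xi_0$ on $K_0$. On a level set in $K_0$, the coordinate $\xi_1$ therefore determines $\xi$.

If $\xi_1(\cdot)$ is injective on $[0,\infty)$, it is monotone and converges. The level set is closed, so $\xi(\cdot)$ converges too.

Otherwise $\xi_1(\vartheta_1)=\xi_1(\vartheta_2)$ for some $0\le\vartheta_1<\vartheta_2$. Near an interior extremum of $\xi_1$ on $[\vartheta_1,\vartheta_2]$ there are arbitrarily close distinct times with equal values of $\xi_1$, and hence of $\xi$. By Step 2, $\xi$ has arbitrarily small periods on $[\vartheta_2,\infty)$, so it is constant there.

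In either case, let $\xi^\infty$ be the limit. If $0\notin\mathcal G(\xi^\infty)$, separation gives a linear functional bounded below by a positive constant on $\mathcal G(\xi)$ for all $\xi$ near $\xi^\infty$. This contradicts convergence. Step 3 now gives $\xi^\infty=\xi^*$. ∎

### 3.3. Persistent oscillation of the objective values

**Theorem 3.1.** *Let $\psi$ satisfy B1–B2, and let $N$ be a multiple of four. Let $\lambda>1/(2|\psi'(0)|)$ if $k=1$, and let $\lambda$ be sufficiently large if $k>1$. Then there are an image $f$ and constants $c,\gamma_*>0$ with the following property. For every $t\in[0,1)$ and all $\gamma_1,\gamma_2,\gamma_3\ge\gamma_*/(1-t)^2$, AOS-TSGV with its default initialization satisfies*

$$\limsup_{n\to\infty}E(u^n)-\liminf_{n\to\infty}E(u^n)\ge c\,MN.$$

*The same holds for $\widetilde E$. In particular, the iterates do not converge. For $\psi(s)=1/(0.1+s)$ and $\lambda=0.01$, one may take the image whose rows repeat*

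$$(0.23,\ 0.35,\ 0.77,\ 0.65).$$

*Proof.* Take $f$ from Lemma 3.2. The displayed image, minus $1/2$, has coordinates $(0.12,0.42)$.

We first show that the iterates stay away from $\xi^*$. By (3.7) and Lyapunov's matrix equation, there are an inner product $\langle\cdot,\cdot\rangle_*$ and constants $c',\varrho>0$ such that

$$\langle V(\xi),\xi-\xi^*\rangle_*\ge c'|\xi-\xi^*|_*^2\qquad\text{when }|\xi-\xi^*|_*\le2\varrho.$$

Choose $\varrho$ so that this closed ball lies in the interior of $K$ and excludes $\hat\xi^0=g/3$. By Lemma 3.1 and compactness, $v_n-V(\hat\xi^n)\to0$ as $\eta\to0$, uniformly over indices with $\hat\xi^n$ in the ball.

Thus, for small $\eta$, any step starting in the annulus $\varrho\le|\xi-\xi^*|_*\le2\varrho$ increases the distance to $\xi^*$. Also, every step is shorter than $\varrho$. Consequently,

$$|\hat\xi^n-\xi^*|_*\ge\varrho\qquad\text{for all }n. \tag{3.10}$$

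Suppose the assertion fails for $E$. Then there are runs, indexed by $j$, for which $\eta_j\to0$ and $\limsup_nE(u^n)-\liminf_nE(u^n)\to0$. Choose $n_j$ so large that $n_j\tau_j\ge j$ and the oscillation of $E(u^n)$ over $n\ge n_j$ tends to zero.

Let $\zeta_j$ be the piecewise linear curve with $\zeta_j((n-n_j)\tau_j)=\hat\xi^n$ in run $j$. These curves are uniformly bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a bounded Lipschitz curve $\xi:\mathbb R\to\mathbb R^2$. For every $\nu\in\mathbb R^2$ and almost every $\vartheta$, Lemma 3.1 gives

$$\limsup_j\ \nu\cdot\dot\zeta_j(\vartheta)\le\max_{v\in\mathcal G(\xi(\vartheta))}\nu\cdot v.$$

By Fatou's lemma on intervals and Lebesgue differentiation, $\nu\cdot\dot\xi$ obeys the same bound almost everywhere. Taking a countable dense set of $\nu$ and using convexity, we get $\dot\xi\in\mathcal G(\xi)$ almost everywhere.

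Since $\|x_n-\hat x_n\|\le C\eta_j$, the objective $E$ is constant along $\xi$ for $\vartheta\ge0$. Lemma 3.3 gives $\xi(\vartheta)\to\xi^*$, which contradicts (3.10). The proof for $\widetilde E$ is identical. ∎

**Remark 3.1.** The cause of the oscillation can be read from (3.8). In the interior of $K$, the regularizer in $E$ contributes $+4\lambda\xi_1|\psi'(\xi_0)|$ to the first component of the negative gradient. The algorithm uses $-4\lambda(\psi(\xi_0)-\psi(\xi_1))$ in its place, which has the opposite sign. Smaller steps follow the field $V$ more accurately, but do not reduce this discrepancy.

**Remark 3.2.** For $\psi(s)=1/(0.1+s)$, the condition on $\lambda$ is $\lambda>0.005$. It includes the values $0.0052$ and $0.0055$ used in [15, Section 5.5]. However, the theorem concerns the small-step regime, and we do not assert it at the experimental value $\gamma_i=5$. The images lie in an invariant subspace, and for $k>1$ their gray range is not restricted to $[0,1]$.

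## 4. The convergence range of the exact scheme

We now turn to (2.2)–(2.3). The subspace $\Gamma$ and the continuous function $F$ may be arbitrary in this section. Define, on $\Gamma\times X$,

$$\Phi(x,y)=F(y)+\frac{1+t}2\|x-y\|_\gamma^2,\qquad\Phi_n=\Phi(x_n,y_{n-1}).$$

The scheme is a nonlinear analogue of successive over-relaxation [16] for $\Phi$, with relaxation factor $1+t$. We call $F$ *$\rho$-weakly convex* if $F+\frac\rho2\|\cdot\|_\gamma^2$ is convex.

**Lemma 4.1.** *Let $\rho\le1$, and let $F$ be $\rho$-weakly convex on a convex set containing $y_{n-1}$ and $y_n$. For any pair $(x_n,y_{n-1})\in\Gamma\times X$,*

$$\Phi_{n+1}+\frac{1-t}2\|x_{n+1}-x_n\|_\gamma^2+\frac{1-t-\rho}2\|y_n-y_{n-1}\|_\gamma^2\le\Phi_n. \tag{4.1}$$

*Proof.* Up to a constant, the function minimized in (2.3) equals $\Phi(x_n,y)-\frac t2\|y-y_{n-1}\|_\gamma^2$. It is $(1-\rho)$-strongly convex on the given set. Comparing its values at $y_n$ and $y_{n-1}$ gives

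$$\Phi(x_n,y_n)+\frac{1-t-\rho}2\|y_n-y_{n-1}\|_\gamma^2\le\Phi_n.$$

Next, $x_{n+1}-Py_n=t(Py_n-x_n)$ and $x_{n+1}-x_n=(1+t)(Py_n-x_n)$. Hence $\Phi(x_n,y_n)-\Phi_{n+1}=\frac{1-t}2\|x_{n+1}-x_n\|_\gamma^2$. ∎

We use the following case of [1, Theorem 2.9]. Let $\Phi$ be continuous and semialgebraic, and let $(z_n)$ be bounded. Suppose that, for some $c,C>0$ and all $n$,

$$\Phi(z_{n+1})+c\|z_{n+1}-z_n\|^2\le\Phi(z_n),\qquad{\rm dist}(0,\partial\Phi(z_{n+1}))\le C\|z_{n+1}-z_n\|,$$

where $\partial$ is the limiting subdifferential. Then $z_n$ converges to a critical point of $\Phi$.

**Theorem 4.1.**

1. *If $F$ is semialgebraic and $\rho$-weakly convex with $\rho<1-t$, every bounded sequence $(x_n,y_n)$ of the exact scheme converges to a critical point of $\Phi$.*
2. *For each $t\in(0,1)$, this statement is false with $\rho=1-t$.*
3. *Let $F$ be (2.1) with $\psi(s)=(b+s^2)^{-1/2}$. For all $f$, $\lambda$ and $u^0$ there is $\gamma_*$ such that the exact scheme converges whenever $(1-t)\min_i\gamma_i\ge\gamma_*$.*

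*Proof.* (1) Take subgradients in the $\gamma$-inner product. Since $d_n\in\partial F(y_n)$, we have

$$\big(t(x_{n+1}-x_n),\ t(y_n-y_{n-1})-(1+t)(x_{n+1}-x_n)\big)\in\partial\Phi(x_{n+1},y_n).$$

Together with (4.1), this verifies the cited conditions for $z_n=(x_n,y_{n-1})$.

(2) Take $X=\mathbb R$ with its usual norm, $\Gamma=\{0\}$, and

$$F(y)=-\frac{1-t}2y^2-ty+{\rm dist}(y,[0,1])^2.$$

This function is coercive, semialgebraic and $(1-t)$-weakly convex. Problem (2.3) is strictly convex, and its solution is $y_n=1-y_{n-1}$ whenever $y_{n-1}\in[0,1]$. From $y_{-1}=0$, the fractional iterates alternate between $1$ and $0$.

(3) Assume $\min_i\gamma_i\ge1$. If $\Phi_n\le\Phi_0=E(u^0)$, then $\|r_n\|$ and the image component of $y_{n-1}$ are bounded. Since $x_n\in\Gamma$, this bounds $x_n$, $y_{n-1}$ and $\bar x_n$. The inequality $\|y_n-\bar x_n\|^2\le2F(\bar x_n)$ then bounds $y_n$. All these points lie in a ball independent of $n$, $t$ and the $\gamma_i$.

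The regularizer is a sum of norms of smooth maps. Hence $F+\frac{\rho_0}2\|\cdot\|^2$ is convex on that ball for some $\rho_0$. If $(1-t)\min_i\gamma_i>\rho_0$, Lemma 4.1 applies inductively with $\rho=\rho_0/\min_i\gamma_i$. We conclude as in (1). ∎

Thus, for $k=2$, the exact scheme converges on the very images on which AOS-TSGV oscillates.

## 5. The limit of acceleration for the convex model

Throughout this section $\psi\equiv1$. Then $F$ is convex, and AOS-TSGV is the exact scheme. Large $\gamma_i$ are needed to make $\Phi$ a good approximation of $E$, but they slow the iteration down. We determine the best compromise.

### 5.1. The upper bound

The function $\Phi$ is coercive. Let $(x^*,y^*)$ minimize it. Then $x^*=Py^*$, and $d^*=(1+t)(x^*-y^*)\in\partial F(y^*)$ is orthogonal to $\Gamma$. Define

$$F_0(y)=F(y^*+y)-F(y^*)-\langle d^*,y\rangle_\gamma.$$

The translated iterates $x_n'=x_n-x^*$ and $y_n'=y_n-y^*$ satisfy (2.2)–(2.3) with $F_0$ in place of $F$. Moreover, $F_0(0)=0$ and $F_0(u,\mathbf p,\mathbf H)\ge\frac12\|u\|^2$. Set

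$$\beta=1-t,\qquad U_n=F_0(y_{n-1}')+\frac12\|x_n'-y_{n-1}'\|_\gamma^2,\qquad w_n=x_n'-ty_{n-1}'.$$

Expanding the square gives $\Phi_n-\min\Phi=F_0(y'_{n-1})+\frac{1+t}2\|x'_n-y'_{n-1}\|_\gamma^2$, so

$$U_n\le\Phi_n-\min\Phi\le2U_n. \tag{5.1}$$

**Lemma 5.1.** *For all $n\ge0$,*

$$(1+\beta)U_{n+1}+\frac12\|w_{n+1}\|_\gamma^2\le U_n+\frac12\|w_n\|_\gamma^2.$$

*Proof.* We work with the translated iterates and omit the primes and the subscript $\gamma$. Here $d_n=(1+t)x_n-ty_{n-1}-y_n\in\partial F_0(y_n)$. The subgradient inequality, tested at $y_{n-1}$ and at $0$, gives

$$(1+\beta)F_0(y_n)-F_0(y_{n-1})\le\langle d_n,y_n-y_{n-1}+\beta y_n\rangle.$$

It therefore suffices to prove the identity

$$\begin{aligned}
&2\langle d_n,y_n-y_{n-1}+\beta y_n\rangle+(1+\beta)\|r_{n+1}\|^2-\|r_n\|^2+\|w_{n+1}\|^2-\|w_n\|^2\\
&\qquad=-\beta^2\|y_n-y_{n-1}\|^2-\beta(2+2t-t^2)\|Py_n-x_n\|^2-\beta(1+2t)\|Qy_n\|^2.
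\end{aligned}$$

We check it separately on $\Gamma$ and $\Gamma^\perp$.

On $\Gamma$, put $z=Py_n-x_n$ and $e=P(y_n-y_{n-1})$. The components are

$$Pd_n=te-(1+t)z,\quad Pr_n=e-z,\quad Pr_{n+1}=tz,\quad Pw_{n+1}=\beta Py_n+tz,\quad Pw_n=Pw_{n+1}+Pd_n.$$

Their contribution to the left side is

$$2\langle Pd_n,e-tz\rangle-\|Pd_n\|^2+(2-t)t^2\|z\|^2-\|e-z\|^2=-\beta^2\|e\|^2-\beta(2+2t-t^2)\|z\|^2.$$

On $\Gamma^\perp$, put $z=Qy_n$ and $e=Qy_{n-1}$. The contribution is

$$-2\langle z+te,(2-t)z-e\rangle+(2-t+t^2)\|z\|^2-(1+t^2)\|e\|^2=-\beta^2\|z-e\|^2-\beta(1+2t)\|z\|^2.$$

Adding the two contributions proves the identity. ∎

**Theorem 5.1.** *Let $\psi\equiv1$, $t\in[0,1)$ and $\gamma_1=\gamma_2=\gamma_3=\gamma\ge2$. Put $R=3+292\gamma(1-t)^2$. For every image and initial value,*

$$E(u^n)-\min E\le2R\,E(u^0)\Big(1+\frac{1-t}R\Big)^{-n}+\frac{2E(u^0)+\lambda^2MN}\gamma. \tag{5.2}$$

*Proof.* Since $\|\nabla\|^2\le8$ and $\|\nabla^2\|^2\le64$, a point of $\Gamma$ has squared norm at most $73$ times that of its image component. The lower bound on $F_0$ thus gives $\|x_n'\|_\gamma^2\le292\gamma U_n$. As $w_n=\beta x_n'+t(x_n'-y_{n-1}')$, we obtain

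$$W_n:=U_n+\frac12\|w_n\|_\gamma^2\le RU_n.$$

Lemma 5.1 now yields $(1+\beta/R)W_{n+1}\le W_n$. By (5.1),

$$\Phi_n-\min\Phi\le2R\,E(u^0)(1+\beta/R)^{-n}.$$

At $x_n$, the function $F$ has an unweighted subgradient of squared norm at most $2E(u^n)+\lambda^2MN$. Convexity and Young's inequality give

$$E(u^n)\le\Phi_n+\frac{2E(u^n)+\lambda^2MN}{2\gamma}.$$

Rearranging, and using $\gamma\ge2$, $\Phi_n\le E(u^0)$ and $\min\Phi\le\min E$, proves (5.2). ∎

Let $n_\varepsilon$ be the least integer such that

$$E(u^n)-\min E\le\varepsilon MN\qquad\text{for all }n\ge n_\varepsilon,$$

with $n_\varepsilon=\infty$ if there is none. Taking $\gamma$ to be a large multiple of $1/\varepsilon$ in (5.2) gives, for small $\varepsilon$,

$$n_\varepsilon\le C\Big(\frac1{1-t}+\frac{1-t}\varepsilon\Big)\log\frac1\varepsilon. \tag{5.3}$$

The constant depends only on $\lambda$ and on a bound for $E(u^0)/(MN)$.

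### 5.2. The lower bound

**Theorem 5.2.** *Let $\psi\equiv1$, let the rows of $f$ repeat $\lambda(1,6,-1,-6)$, and use the default initialization. There are $c,\varepsilon_0>0$, depending only on $\lambda$, such that for all $\varepsilon<\varepsilon_0$, $t\in[0,1)$ and $\gamma_1,\gamma_2,\gamma_3>0$,*

$$n_\varepsilon\ge c\max\Big\{\frac1{\sqrt\varepsilon},\frac{1-t}\varepsilon\Big\}\log\frac1\varepsilon.$$

*Proof.* By scaling, we may take $\lambda=1/2$, so that $f_0=1/2$ and $f_1=3$. Write a triple as $(y^1,Dy^2,-2y^3)$ with $y^i\in\mathscr S$. The scheme then separates into one problem in $\mathbb R^3$ at each pixel. In this problem $\Gamma$ is the diagonal, which we identify with $\mathbb R$. The weights and the function are

$$(m_1,m_2,m_3)=(\gamma_1,2\gamma_2,4\gamma_3),\qquad F(y)=\tfrac12(y^1-f_j)^2+|y^3|.$$

The minimizer of $E$ over $\mathscr S$ is $(u_0,u_1)=(0,2)$, and for $u\in\mathscr S$,

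$$E(u)-\min E\ge\frac{MN}4\big(|u_0|+(u_1-2)^2\big).$$

Suppose $L=n_\varepsilon$ is finite. After renaming $4\varepsilon$ as $\varepsilon$, we have

$$|u_0^n|+(u_1^n-2)^2\le\varepsilon\qquad(n\ge L). \tag{5.4}$$

*Step 1: accuracy forces small steps.* Put $\theta_i=1/((1+t)m_i)$. By Theorem 4.1(1), the scalar iterates converge to the minimizer of $\min_y\Phi(x,y)$. This function is $(x-f_j)^2/(2(1+\theta_1))$ plus the Huber function with parameter $\theta_3$. Its minimizer is

$$\max\Big\{\frac{f_j\theta_3}{1+\theta_1+\theta_3},\ f_j-1-\theta_1\Big\}.$$

For $j=0$, (5.4) gives $\theta_3/(1+\theta_1+\theta_3)\le2\varepsilon$. For $j=1$ and small $\varepsilon$, the limit must therefore be $2-\theta_1$, with $\theta_1\le\sqrt\varepsilon$. It follows that $\theta_3\le3\varepsilon$, and so

$$1/\gamma_1\le2\sqrt\varepsilon,\qquad 1/m\le6\varepsilon. \tag{5.5}$$

*Step 2: the iteration at pixel $1$ is affine.* From now on $j=1$, so $x_0=1$ and $\Phi_0=3$. Lemma 4.1 gives $y_n^1\ge3-\sqrt6$ and $|x_{n+1}-y_n^i|\le\sqrt{6\theta_i}$. Hence $y_n^3>0$ for all $n$ when $\varepsilon$ is small.

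Set

$$e_n=2-\theta_1-x_n,\qquad z_n=2-y_n^1,\qquad\delta_n=x_n-x_{n-1}.$$

Then $Pd_n=-z_n/m$, and (2.4) and (2.6) become

$$\begin{aligned}
(1+1/\gamma_1)(z_n-e_n)&=-t(z_{n-1}-e_n)-e_n/\gamma_1,\\
\delta_{n+1}&=t^2\delta_n+(1+t)z_n/m,\qquad e_{n+1}=e_n-\delta_{n+1}.
\end{aligned} \tag{5.6}$$

Initially $e_0=1-\theta_1\ge1/2$, $z_{-1}=1$ and $\delta_0=0$. By (5.4), $|e_n|\le2\sqrt\varepsilon$ for $n\ge L$.

*Step 3: the case $\beta\ge14\sqrt\varepsilon$.* Put $\kappa=48\varepsilon/\beta$. Then $\kappa\le\beta/4$ and $1/\gamma_1\le\beta/2$. We prove by induction that

$$e_n>0,\qquad|\delta_n|\le\kappa e_n,\qquad|z_{n-1}-e_n|\le e_n.$$

These inequalities hold at $n=0$. If they hold at $n$, then (5.5) and (5.6) give

$$|z_n-e_n|\le(1-\beta/2)e_n,\qquad|\delta_{n+1}|\le(t\kappa+24\varepsilon)e_n=\kappa(1-\beta/2)e_n.$$

Thus $e_{n+1}\ge(1-\kappa)e_n>0$ and $|\delta_{n+1}|\le\kappa e_{n+1}$. Also,

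$$|z_n-e_{n+1}|\le(1-\beta/2+\kappa)e_n\le e_{n+1}.$$

This completes the induction. Consequently $(1-\kappa)^L\le4\sqrt\varepsilon$, which gives $L\ge c(\beta/\varepsilon)\log(1/\varepsilon)$.

*Step 4: the case $\beta<14\sqrt\varepsilon$.* We adapt Kahan's determinant argument for over-relaxation; see [16]. The deviation of $(x_n,y_{n-1})$ from its limit evolves by a $4\times4$ matrix $\mathbf A$. This matrix represents the exact scheme for $F(y)=\frac12(y^1)^2$. The corresponding $\Phi$ is a positive definite quadratic form, so by Lemma 4.1 all eigenvalues of $\mathbf A$ lie in the closed unit disk. The two fractional steps are triangular maps, whence

$$|\det\mathbf A|=\frac{\gamma_1}{1+\gamma_1}\,t^4\ge e^{-C\sqrt\varepsilon}.$$

The nonconstant coefficients of the characteristic polynomial of $\mathbf A^L$ have absolute values at most $1,4,6,4$. Apply the Cayley–Hamilton identity for $\mathbf A^L$ to the initial deviation and take the first coordinate. We obtain

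$$|\det\mathbf A|^L\,|e_0|\le15\max_{1\le i\le4}|e_{iL}|\le30\sqrt\varepsilon.$$

Therefore $L\ge c\,\varepsilon^{-1/2}\log(1/\varepsilon)$. In each case, the bound obtained dominates the asserted maximum up to a constant. ∎

**Remark 5.1.** The bound (5.3) matches Theorem 5.2 whenever $1-t\ge\sqrt\varepsilon$. A fixed value such as $t=0.9$ gains only a constant factor, of order $1/(1-t)$, over the unaccelerated method. The choice $t=1-\sqrt\varepsilon$ improves the order to $\varepsilon^{-1/2}\log(1/\varepsilon)$. No choice of constant parameters improves this further, even by removing the logarithm.

## 6. Conclusion

The Gaussian AOS-TSGV algorithm admits no general small-step convergence theorem, even for its objective values. Its reweighting step leads to a limiting system that can have a repelling point as its only equilibrium. With exact subproblems, the scheme has a descent function and a sharp convergence range for weakly convex problems. For the convex Hessian model, tuned extrapolation achieves a square-root speedup, and this is optimal among constant parameters.

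Our results do not cover the impulsive noise algorithm of [15] or parameters that vary with the iteration. It also remains open whether the oscillation occurs on an open set of two-dimensional images.
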